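\documentclass{elsarticle}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{The Card-Trick Bounds from One Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe that a string's total $k$th-order empirical entropy is at most its number of ordered pairs of positions with equal contexts.  Averaging that number gives short, complete proofs of Gagie's lower bounds for compression and entropy estimation, in slightly stronger forms.
\end{abstract}

\end{frontmatter}

A magician who knows the order of a deck can identify a run of cards from their colours alone, as long as no other run shows the same colours.  Stacking the deck according to a De Bruijn cycle guarantees this.  In terms of compression, such a cycle has $k$th-order empirical entropy~\cite{Man01} equal to 0, because any $k$ consecutive characters determine the next.  Gagie combined this fact with the exact number of De Bruijn cycles~\cite{AEB51} to obtain the following worst-case bound.

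\begin{theorem}[Gagie, 2006~\cite{Gag06}] \label{thm:worst}
Let \(k \geq \log_\sigma n\).  Whatever the coefficient $\lambda$, no encoding stores every $\sigma$-ary string $s$ of length $n$ in \(\lambda n H_k (s) + o (n \log \sigma)\) bits.
\end{theorem}

Gagie later noticed~\cite{Gag10} that a shuffled deck often serves the magician too, and drew from this the three main results of that paper, our Theorems~\ref{thm:expected}, \ref{thm:whp} and~\ref{thm:estimation}.  The arguments there combine a birthday count with an entropy calculation, which is left to the reader, and with a proof by contradiction that singles out one bad string.  We keep the birthday count and replace the other two steps by one-line inequalities that hold for every string.  The original arguments are already short, so the saving is modest, but it also gains a factor of \(\log \sigma\) and gives explicit constants.  At the end we prove Theorem~\ref{thm:worst}, on which the other three do not depend, without counting De Bruijn cycles exactly.

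Let $s$ have length $n$ over an alphabet of size \(\sigma \geq 2\), and take logarithms to base 2 unless another base is shown.  The \emph{context} of a position \(i > k\) is the $k$-tuple just before it.  Writing \(s_\alpha\) for the string of characters whose context is $\alpha$, and \(\mathrm{occ} (a, t)\) for the frequency of $a$ in $t$, we have by definition
\[n H_k (s) = \sum_\alpha |s_\alpha| H_0 (s_\alpha)\,, \qquad
H_0 (t) = \sum_a \frac{\mathrm{occ} (a, t)}{|t|} \log \frac{|t|}{\mathrm{occ} (a, t)}\,,\]
where the sums are over the contexts and characters that occur.  Let \(M (s)\) be the number of ordered pairs of distinct positions with the same context.  Each frequency in the second sum is at least 1, so \(H_0 (t) \leq \log |t| \leq |t| - 1\) and
\begin{equation} \label{eq:pairs}
n H_k (s) \leq \sum_\alpha |s_\alpha| (|s_\alpha| - 1) = M (s)\,.
\end{equation}
Now draw the characters of $s$ uniformly and independently, from left to right.  Two given positions have the same context exactly when each of the $k$ characters of the later context equals a specified character drawn before it.  This has probability \(\sigma^{-k}\), whether or not the contexts overlap, so
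\begin{equation} \label{eq:mean}
\mathrm{E} [M (s)] \leq n^2 / \sigma^k\,.
\end{equation}

By an encoding we mean any one-to-one map from $\sigma$-ary strings of length $n$ to binary strings.  In the compression bounds, $\sigma$, $k$ and \(\lambda \geq 0\) may vary with $n$, and the \(o (n \log \sigma)\) term does not depend on $s$.  Fewer than \(2 \sigma^{n / 2}\) binary strings have length at most \((n / 2) \log \sigma\), so under any encoding
\begin{equation} \label{eq:long}
\Pr \left[ \text{$s$ takes more than $(n / 2) \log \sigma$ bits} \right] \geq 1 - 2 \sigma^{-n / 2} = 1 - o (1)\,.
\end{equation}
The next theorem appears in~\cite{Gag10} for \(\lambda = o (n^\epsilon)\).

\begin{theorem} \label{thm:expected}
Let \(k \geq (1 + \epsilon) \log_\sigma n\) and \(\lambda = o (n^\epsilon \log \sigma)\).  For uniformly random $s$, no encoding has expected length at most \(\mathrm{E} [\lambda n H_k (s)] + o (n \log \sigma)\).
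\end{theorem}

\begin{proof}
By \eqref{eq:pairs} and \eqref{eq:mean}, \(\mathrm{E} [\lambda n H_k (s)] \leq \lambda n^{1 - \epsilon} = o (n \log \sigma)\).  By \eqref{eq:long}, the expected length is at least \((1 / 2 - o (1))\, n \log \sigma\).
\end{proof}

\noindent For longer contexts the coefficient no longer matters.  The hypothesis below includes that of~\cite{Gag10}, which is \(k \geq (2 + \epsilon) \log_\sigma n\) for a constant \(\epsilon > 0\).

\begin{theorem} \label{thm:whp}
Let \(\sigma^k / n^2 \to \infty\).  For any encoding and any $\lambda$, a uniformly random $s$ takes more than \(\lambda n H_k (s) + o (n \log \sigma)\) bits with probability \(1 - o (1)\).
\end{theorem}

\begin{proof}
By \eqref{eq:mean}, the non-negative integer \(M (s)\) is 0 with probability \(1 - o (1)\).  In that case \(\lambda n H_k (s) = 0\) by \eqref{eq:pairs}, so the claim follows from \eqref{eq:long}.
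\end{proof}

The same count limits how quickly we can estimate the entropy of a Markov source.  A \emph{deterministic} $k$th-order source is given by its first $k$ characters and a function from contexts to characters, and has entropy 0.  The \emph{unbiased memoryless} source emits uniform, independent characters, and has entropy \(\log \sigma\).  Pemantle~\cite{Pem04} showed that a random deterministic source behaves like the memoryless one until a $k$-tuple repeats, and found the limiting distribution of that time for fixed $k$ and growing $\sigma$.  Gagie proved a lower bound for entropy estimation over large alphabets in~\cite{Gag09}, and the general \(\Omega (\sigma^{k / 2})\) bound in~\cite{Gag10}.  As in those two papers, the algorithm reads the characters in the order they are emitted.  It may be randomized and may choose when to stop.

\begin{theorem} \label{thm:estimation}
Suppose an algorithm names the type of its source correctly with probability at least \(2 / 3\), both for every deterministic $k$th-order source and for the unbiased memoryless source.  Then on the latter it reads more than \(\sigma^{k / 2} / 2\) characters with probability at least \(1 / 12\).  In particular, it reads \(\Omega (\sigma^{k / 2})\) characters, even in expectation.
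\end{theorem}

\begin{proof}
Let \(n = \lfloor \sigma^{k / 2} / 2 \rfloor\).  For $s$ of length $n$, let \(p (s)\) be the probability that, on input beginning with $s$, the algorithm answers ``memoryless'' without reading past $s$.  If \(M (s) = 0\) then each context in $s$ is followed by only one character, so some deterministic source begins with $s$ and \(p (s) \leq 1 / 3\).  Hence
\[p (s) \leq 1 / 3 + M (s)\]
for every $s$, and \eqref{eq:mean} gives \(\mathrm{E} [p (s)] \leq 1 / 3 + 1 / 4\).  On the memoryless source, therefore, the algorithm reads more than $n$ characters with probability at least \(2 / 3 - 1 / 3 - 1 / 4 = 1 / 12\).
\end{proof}

This completes the proofs of the results of~\cite{Gag10}.  For Theorem~\ref{thm:worst} a shuffled deck is not enough, but neither do we need all the ways of stacking it.  The formula in~\cite{AEB51} rests on a correspondence between Euler tours and spanning trees, together with an enumeration.  We use only one direction of the correspondence, and replace the enumeration by an explicit family of trees.

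\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Assume \(n > 8\) and take the alphabet to be \(\{0, \ldots, \sigma - 1\}\).  Label a pile of cards with each \((k - 1)\)-tuple.  Each pile has one card for each character, in any order subject to one rule: the bottom card is 0 unless the label begins with 110.  The number of such arrangements is
\[A = ((\sigma - 1)!)^{\sigma^{k - 1}} \, \sigma^{\lfloor \sigma^{k - 4} \rfloor}\,.\]
We have \(\log A = \Omega (\sigma^k \log \sigma)\), from the first factor if \(\sigma \geq 3\), and from the second if \(\sigma = 2\), since then \(k \geq 4\).

Say card $a$ in pile $v$ \emph{leads to} the pile labelled by the last \(k - 1\) characters of \(v a\); exactly $\sigma$ cards lead to each pile.  Following bottom cards from any pile brings us to the pile \(z = 0^{k - 1}\).  Indeed, the number of non-zero characters in the label never rises, because we append one only while dropping a leading 1.  Any non-zero character eventually reaches the front of the label, and the number then falls at the next step or, if the label begins with 110, within two steps.

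Now start at $z$ and write down its label.  Repeatedly remove the top card of the current pile, write down its character and move to the pile it leads to, until we reach an empty pile.  The $k$-tuples written correspond to the cards removed, so they are distinct.  We enter each pile at most $\sigma$ times, so we can stop only at $z$, and thus we enter each pile as often as we leave it.  If a pile ends up empty, then, all $\sigma$ cards leading to it have been removed, and any pile whose bottom card leads to it is empty too.  Since $z$ is empty, so is every pile.  It follows that the \(\sigma^k\) characters dealt determine the arrangement.

Cover these characters by \(\lceil \sigma^k / n \rceil \leq 2 \sigma^k / n\) substrings of length $n$ at fixed positions.  None repeats a $k$-tuple, so each has \(H_k = 0\) by \eqref{eq:pairs}.  If $Z$ strings of length $n$ have \(H_k = 0\), then \(Z^{2 \sigma^k / n} \geq A\), so \(\log Z = \Omega (n \log \sigma)\).  Any encoding uses at least \(\log Z - 1\) bits for one of these strings, whereas the bound in the theorem allows only \(o (n \log \sigma)\).
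\end{proof}

\section*{Acknowledgments}

\noindent The four theorems in their original forms are Gagie's, as are the use of the birthday count \eqref{eq:mean} for these problems and the idea of realizing a repeat-free string by a deterministic source~\cite{Gag06,Gag09,Gag10}.  The probability \(\sigma^{-k}\) for overlapping tuples is also computed in~\cite{Pem04}, and \eqref{eq:long} is the standard incompressibility argument.  Dealing from piles is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn~\cite{AEB51}; see also Martin's greedy construction~\cite{Mar34} and Alhakim's treatment of preference functions~\cite{Alh10}.  We have not seen inequality \eqref{eq:pairs} or the 110 rule used for these bounds, but both are elementary and may be known.

\begin{thebibliography}{9}

\bibitem{Man01}
G.~Manzini, An analysis of the Burrows-Wheeler transform, Journal of the ACM 48 (3) (2001) 407--430.

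\bibitem{AEB51}
T.~van Aardenne-Ehrenfest, N.~G. de Bruijn, Circuits and trees in oriented linear graphs, Simon Stevin 28 (1951) 203--217.

\bibitem{Gag06}
T.~Gagie, Large alphabets and incompressibility, Information Processing Letters 99 (6) (2006) 246--251.

\bibitem{Gag10}
T.~Gagie, Bounds from a card trick, arXiv:1011.4609 (2010).

\bibitem{Pem04}
R.~Pemantle, Cycles in random $k$-ary maps and the poor performance of random random number generation, arXiv:math/0404103 (2004).

\bibitem{Gag09}
T.~Gagie, A lower bound on the complexity of approximating the entropy of a Markov source, arXiv:0912.5079 (2009).

\bibitem{Mar34}
M.~H. Martin, A problem in arrangements, Bulletin of the American Mathematical Society 40 (1934) 859--864.

\bibitem{Alh10}
A.~Alhakim, Spans of preference functions for De Bruijn sequences, arXiv:1012.1796 (2010).

\end{thebibliography}

\end{document}
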